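# Distributionally Robust Learning with Weakly Convex Losses: Optimal Sample Complexity for Law-Invariant Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust learning with a weakly convex, possibly non-smooth loss. We ask how many data points are needed to make the expected squared gradient norm of the Moreau envelope at most $\varepsilon$. For the mean–semideviation ambiguity set, Zhu, Gürbüzbalaban and Ruszczyński proved the bound $\mathcal O(\varepsilon^{-3})$. We show that $\mathcal O(\varepsilon^{-2})$ data points suffice for *every* law-invariant ambiguity set with bounded likelihood ratios. The bound has no logarithmic factors and does not depend on the dimension. The general method takes exponential time. For the mean–semideviation, we give a second method that uses $\mathcal O(\varepsilon^{-2})$ data points and $\mathcal O(\varepsilon^{-2.8})$ evaluations of the loss and its subgradient. Finally, we prove a matching lower bound on the number of data points.

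## 1. Introduction

This paper concerns the robust learning problem
$$\min_{x\in X}\ F(x),\qquad F(x)=\sup_{\mathbb Q\in\mathcal M(\mathbb P)}\mathbb E_{D\sim\mathbb Q}[\ell(x,D)].\tag{1}$$
Here $\ell(x,D)$ is the loss of the model $x\in X\subset\mathbb R^n$ on the data point $D$. The law $\mathbb P$ is accessible through independent samples, and the ambiguity set $\mathcal M(\mathbb P)$ describes its admissible distortions.

We treat ambiguity sets that restrict only the *distribution* of the likelihood ratio $d\mathbb Q/d\mathbb P$, and that keep this ratio below a constant $C$. On a nonatomic space, the worst-case expectation over such a set has the form (Kusuoka, 2001)
$$F(x)=\rho[\ell(x,D)],\qquad \rho[Z]=\sup_{s\in\mathcal S}\int_0^1 s(t)\,q_Z(t)\,dt.\tag{2}$$
Here $q_Z$ is the quantile function of $Z$, and $\mathcal S$ is a nonempty set of nondecreasing probability densities $s:(0,1)\to[0,C]$. We take (2) as the definition of $F$. The set $\mathcal S$ is known and otherwise arbitrary. This covers the conditional value at risk, any supremum of spectral risk measures with uniformly bounded spectra, and any $f$-divergence ball intersected with $\{d\mathbb Q/d\mathbb P\le C\}$.

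It also covers the mean–semideviation
$$\rho[Z]=\mathbb E[Z]+\varkappa\,\mathbb E\big[(Z-\mathbb E[Z])_+\big],\qquad \varkappa\in[0,1].\tag{3}$$
To see this, take the densities $s_a(t)=1+\varkappa(\mathbf 1_{\{t>a\}}-1+a)$ with $a\in[0,1]$, so that $C=1+\varkappa$. Then $\int s_aq_Z=\mathbb EZ+\varkappa\int_a^1(q_Z-\mathbb EZ)$, and the maximum over $a$ is (3).

We call a random point *$\varepsilon$-stationary* if the expected squared gradient norm of the Moreau envelope at that point is at most $\varepsilon$. All rates below use this normalization. For the risk measure (3), Zhu, Gürbüzbalaban and Ruszczyński (2023, 2025) find such a point with $\mathcal O(\varepsilon^{-3})$ data points, for smooth and for weakly convex losses. As in their work, *sample complexity* means the number of data points drawn.

**Contributions.** We prove three results.

1. For every risk measure (2), $\mathcal O(\varepsilon^{-2})$ samples suffice (Theorem 10). This is the order achieved by the stochastic subgradient method for an ordinary expected loss. The result is statistical: the method reuses each sample on exponentially many trajectories.
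2. For the mean–semideviation, the same sample complexity is attained with $\mathcal O(\varepsilon^{-2.8})$ evaluations (Theorem 14). This improves on Zhu et al. in both data and computation.
3. For the mean–semideviation with $\varkappa>0$, every method needs $\Omega(\varepsilon^{-2})$ samples, whatever its running time (Theorem 16).

The first result rests on a balance between two costs. Let $N\approx1/\varepsilon$. We show that a proximal step for $F$ is close to one of $e^{\mathcal O(\sqrt N)}$ proximal steps for ordinary expectations, all computable from one batch. Ranking all trajectories of $p$ such steps to accuracy $p/N$ costs about $N^{5/2}/p$ samples. Identifying the correct steps along a single trajectory of length $p$ costs about $Np^2$ samples. Both costs equal $N^2$ at $p=\sqrt N$. We therefore use ranking to find a place where no short trajectory makes much progress, and only there do we identify the correct steps.

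**Related Work.** Gürbüzbalaban et al. (2022) proved asymptotic convergence for (3) with non-smooth non-convex losses. Hu et al. (2023) obtained $\mathcal O(\varepsilon^{-3})$ for a broader class of non-smooth weakly convex compositions. Chen et al. (2025) reached the order $\varepsilon^{-5/2}$, up to logarithms. For non-smooth inner functions, however, their guarantee concerns a smoothed objective. For an ordinary expectation, $\mathcal O(\varepsilon^{-2})$ is due to Davis and Drusvyatskiy (2019) and is optimal for first-order oracles (Arjevani et al., 2023; Li and Pan, 2026).

*Smooth losses.* When both levels of a composition are smooth, $\mathcal O(\varepsilon^{-2})$ samples suffice (Ghadimi et al., 2020). This does not apply to (3), whose outer function can be non-smooth even for an affine loss.

*Convex losses.* Jia et al. (2024) treat semideviations of higher order through a saddle-point reformulation. Section 4 uses a localized version of their substitution for the mean. For a single spectral risk measure, see Holland and Haress (2021) and Mehta et al. (2022).

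*Techniques.* Several tools come from earlier work.

- Utility functions appear as multipliers of dominance constraints in Dentcheva and Ruszczyński (2003).
- Our inner solvers follow Davis and Grimmer (2019), Lacoste-Julien et al. (2012) and Nemirovski et al. (2009).
- Tracking by sampled differences is the SPIDER idea of Fang et al. (2018), which Zhu et al. apply to (3). Nested and dyadic versions appear in Zhou et al. (2018) and Asi et al. (2021).
- The median device goes back to Nemirovski and Yudin (1983).

**Notation and Preliminaries.** The letter $c$ denotes absolute constants that may change from line to line, and $\Pi_X$ is the projection onto $X$. A function is $\delta$-weakly convex if adding $\frac\delta2\|\cdot\|^2$ makes it convex. For a parameter $\bar\rho>0$ we write
$$d(x,y)=\bar\rho\|x-y\|^2,\qquad \bar\varphi(x)=\varphi_{1/\bar\rho}(x)=\min_{y\in X}\big\{F(y)+\tfrac12d(y,x)\big\},$$
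and $\hat x$ denotes the minimizer.

We use two standard facts. If $F$ is $\bar\rho/2$-weakly convex, then $\nabla\bar\varphi(x)=\bar\rho(x-\hat x)$, so that $\|\nabla\bar\varphi(x)\|^2=\bar\rho\,d(x,\hat x)$. If $q$ is $\bar\rho/2$-strongly convex on $X$ with minimizer $y^*$, then
$$q(y)\ge q(y^*)+\tfrac14d(y,y^*),\qquad y\in X.\tag{4}$$

## 2. A Branching Proximal Method

**Assumption 1.** $X$ is a nonempty compact convex set.

**Assumption 2.** There are measurable maps $g$ and $\tilde\delta\ge0$, with $\mathbb E[\tilde\delta(D)]\le\delta$, and positive constants $L,\sigma,B$, such that for all $x,y\in X$:

(i) $\ell(y,D)\ge\ell(x,D)+\langle g(x,D),y-x\rangle-\frac12\tilde\delta(D)\|y-x\|^2$;

(ii) $\mathbb E|\ell(x,D)-\ell(y,D)|^2\le L^2\|x-y\|^2$ and $\mathbb E\|g(x,D)\|^2\le L^2$;

(iii) $\operatorname{Var}[\ell(x,D)]\le\sigma^2$ and $\mathbb E[\ell(x,D)^2]\le B^2$.

Throughout, we fix a positive $\bar\rho\ge2C\delta$.

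**Remark 1.** These are the weak convexity, mean-square Lipschitz and bounded variance conditions used by Zhu et al. They cover both their smooth and their non-smooth setting. The existence of $B$ is automatic, because the expected loss is continuous on the compact set $X$. Their parameter $\bar\rho=(2+3\varkappa)\delta$ satisfies $\bar\rho\ge2C\delta$, so our theorems apply to their measure of stationarity.

We first relate $\rho$ to ordinary expectations. Let $\Psi$ be the set of convex functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$ and right derivative $\psi'\in[0,C]$. Put
$$\Phi_\psi(x)=\mathbb E[\psi(\ell(x,D))].$$

**Lemma 2.** *For integrable $Y$ and $Z$,*
$$\rho[Z]-\rho[Y]\le\sup_{\psi\in\Psi}\{\mathbb E\psi(Z)-\mathbb E\psi(Y)\}.\tag{5}$$
*The functions $F$ and $\Phi_\psi$ are $CL$-Lipschitz and $C\delta$-weakly convex on $X$, and $|F|\le CB$.*

*Proof.* Each $s\in\mathcal S$ satisfies $s(t)=\nu([0,t])$ almost everywhere, for a measure $\nu$ on $[0,1)$ of mass at most $C$. Hence
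$$\int_0^1sq_Z=\int\Lambda_Z(a)\,\nu(da),\qquad \Lambda_Z(a)=\int_a^1q_Z=\inf_{u\in\mathbb R}\{(1-a)u+\mathbb E(Z-u)_+\}.$$
The last equality is the usual formula for integrated quantiles (Ogryczak and Ruszczyński, 2002).

Let $m\ge0$ be the right side of (5). Since $z\mapsto C(z-u)_+-C(-u)_+$ belongs to $\Psi$, we have $\Lambda_Z\le\Lambda_Y+m/C$. Integrating and taking the supremum over $s$ proves (5).

The same formulas show that $\rho$ is convex and monotone, and (5) shows that it is $C$-Lipschitz in the $\mathcal L_1$ norm. The functional $Z\mapsto\mathbb E\psi(Z)$ has these three properties too. Assumption 2(i) gives
$$\ell(tx+(1-t)y,D)\le t\ell(x,D)+(1-t)\ell(y,D)+\tfrac12t(1-t)\tilde\delta(D)\|x-y\|^2.$$
Applying either functional proves weak convexity. The other claims follow from Assumption 2(ii)–(iii). ∎

**Lemma 3.** *For each $N\ge1$ there is a set $\Psi_N\subset\Psi$ with $\log|\Psi_N|\le c\sqrt N$ and the following property. For every $\psi\in\Psi$, some $\tilde\psi\in\Psi_N$ satisfies*
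$$|\mathbb E\psi(Y)-\mathbb E\tilde\psi(Y)|\le CB/N\qquad\text{for all }Y\text{ with }\mathbb EY^2\le B^2.$$

*Proof.* By scaling, assume $B=C=1$. We use the theorem of Bronshtein (1976); see also Guntuboyina and Sen (2012, Theorem 3.2). It states that, for $0<t\le1$, the convex 1-Lipschitz functions on $[-1,1]$ bounded by 1 can be partitioned into at most $\exp(ct^{-1/2})$ classes of uniform diameter at most $t$.

Let $\theta=1/(5N)$. For every integer $j\ge0$ with $2^j\theta\le1$, apply this theorem to the functions $2^{-j}\psi(2^j\,\cdot)$ with $t=2^j\theta$. The common refinement of the resulting partitions of $\Psi$ has at most $\exp\big(c\sum_j(2^j\theta)^{-1/2}\big)\le\exp(c\sqrt N)$ classes. Let $\Psi_N$ contain one member of each.

Two members of a class differ by at most $4^j\theta$ on $[-2^j,2^j]$. This also holds when $2^j\theta>1$, because their difference is 1-Lipschitz and vanishes at zero. Thus they differ by at most $\theta(1+4z^2)$ at every $z$, and their expectations differ by at most $5\theta$. ∎

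Many quantities will have to be estimated from the same data. Given a random vector in $\mathbb R^K$ and $\beta\in(0,1]$, its *$\beta$-median* is the coordinatewise median of $m$ independent copies, where $m$ is the smallest odd integer with $m\ge2\log_2(K/\beta)+6$. For $\beta=1$ we simply say *median*.

**Lemma 4.** *Suppose $\mathbb E|\tilde t_i-t_i|\le s_i$ for $i=1,\dots,K$, and let $\hat t$ be the $\beta$-median of $\tilde t$. Then there is a random variable $\Xi\ge0$ with*
$$|\hat t_i-t_i|\le\Xi s_i\ \text{ for all }i,\qquad \mathbb E\Xi^2\le80,\qquad \mathbb E(\Xi-8)_+^2\le8\beta.$$

*Proof.* Let $\Xi=\max_i|\hat t_i-t_i|/s_i$, with $0/0=0$. If a median errs by more than $rs_i$, so do at least half of the copies. For $r\ge8$, Markov's inequality and a union bound give
$$\Pr(\Xi>r)\le K2^mr^{-m/2}\le64\beta r^{-3}.$$
Integrating this tail gives both moment bounds. ∎

In the rest of this section and in Section 3, $P\ge2$ is a power of two, and
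$$N=P^2,\qquad G=CL,\qquad \eta=\frac{CB+G^2/\bar\rho}{N}.$$
For $x\in X$, let $M_\psi(x)$ and $y_\psi(x)$ be the minimum value and the minimizer of $\Phi_\psi+\frac12d(\cdot,x)$ on $X$. For a batch $\mathcal B$, let $\Phi_{\psi,\mathcal B}(x)$ be the average of $\psi(\ell(x,D))$ over $D\in\mathcal B$. The method has three components.

*The step.* Given a batch $\mathcal B=(D_3,\dots,D_{N+2})$, start at $y_3=x$ and iterate
$$y_{t+1}=\Pi_X\Big(y_t-\frac4{\bar\rho(t+1)}\big[\psi'(\ell(y_t,D_t))\,g(y_t,D_t)+\bar\rho(y_t-x)\big]\Big).\tag{6}$$
Let $T_\psi(x;\mathcal B)$ be the average of $y_3,\dots,y_{N+2}$ with weights proportional to $t$.

*The tree.* Given independent batches $\mathcal B_1,\dots,\mathcal B_p$ of size $N$, let $\mathcal R_p(x)$ be the family of all points
$$T_{\psi_p}\big(\cdots T_{\psi_1}(x;\mathcal B_1)\cdots;\mathcal B_p\big),\qquad(\psi_1,\dots,\psi_p)\in\Psi_N^p.$$
The whole family uses only $pN$ samples.

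*The selection rule.* For a law of $Y$ with $\mathbb EY^2\le B^2$, put $a_Y(\psi)=\rho[Y]-\mathbb E\psi(Y)$. The vectors $(a_Y(\psi))_{\psi\in\Psi_N}$ form a bounded set. Fix a finite family $\mathcal Y_N$ of such laws whose vectors form an $\eta$-net of this set in the maximum norm. Given estimates $\hat M_\psi$ of $M_\psi(x)$, select
$$\hat Y\in\operatorname*{argmin}_{Y\in\mathcal Y_N}\ \max_{\psi\in\Psi_N}\{a_Y(\psi)+\hat M_\psi\},\qquad \hat\psi\in\operatorname*{argmax}_{\psi\in\Psi_N}\{a_{\hat Y}(\psi)+\hat M_\psi\}.\tag{7}$$

In the algorithm, every operation draws new batches. Within an operation, the same batches serve all functions $\psi$ and all candidate points. Ties are broken in a fixed order.

---

**Algorithm 1** (branching proximal method)

**Input:** an initial point $z_N\in X$.

*Search phase.* For $p=N/2,N/4,\dots,P$:

1. Generate $\mathcal R_p(z_{2p})$.
2. Estimate $F$ at all its points by the median of plug-in estimates. A plug-in estimate applies $\rho$ to the empirical law of the losses on $m_p=\lceil N^2p^{-3/2}P^{-1/2}\rceil$ samples.
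3. Let $z'$ be a point with the smallest estimate. Set $z_p=z'$ or $z_p=z_{2p}$, each with probability $1/2$.

*Tracking phase.* Set $x^0=z_P$ and $U^0(\psi)=\Phi_{\psi,\mathcal B}(x^0)$, with $|\mathcal B|=N^2$. For $k=0,\dots,P-2$:

4. Let $(W^k(\psi))_{\psi\in\Psi_N}$ be the median of the vector with entries
$$\Phi_{\psi,\mathcal B'}(y)-\Phi_{\psi,\mathcal B'}(x^k)+\tfrac12d(y,x^k),\qquad y=T_\psi(x^k;\mathcal B),$$
where $\mathcal B$ and $\mathcal B'$ are independent batches of size $N$.
5. Apply (7) to $\hat M_\psi=U^k(\psi)+W^k(\psi)$, and set $x^{k+1}=T_{\hat\psi}(x^k;\mathcal B_{k+1})$.
6. Let $b$ be the largest power of two dividing $k+1$. With $|\mathcal B|=n_b=\lceil Nb^{3/2}P^{1/2}\rceil$, set
$$U^{k+1}(\psi)=U^{k+1-b}(\psi)+\Phi_{\psi,\mathcal B}(x^{k+1})-\Phi_{\psi,\mathcal B}(x^{k+1-b}).$$

**Output:** $x^R$, where $R$ is independent and uniform on $\{0,\dots,P-1\}$.

---

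## 3. Convergence rate for law-invariant ambiguity sets

We begin with the sampling error. The class $\Psi$ is large, but increments can be estimated uniformly over it at the cost of only a constant factor.

**Lemma 5.** *If $(Y_i,Z_i)$, $i\le m$, are independent copies of a square-integrable pair $(Y,Z)$, then*
$$\mathbb E\sup_{\psi\in\Psi}\Big|\frac1m\sum_{i=1}^m\big(\psi(Z_i)-\psi(Y_i)\big)-\mathbb E[\psi(Z)-\psi(Y)]\Big|\le4C\sqrt{\frac{\mathbb E(Z-Y)^2}m}.$$
*Consequently, a plug-in estimate of $F(x)$ from $m$ samples has mean absolute error at most $4CB/\sqrt m$.*

*Proof.* Put $\Delta_i=Z_i-Y_i$, and let $\epsilon_i$ be independent random signs. By symmetrization, the left side is at most
$$\frac2m\int_0^1\mathbb E\sup_\psi\Big|\sum_i\epsilon_i\Delta_i\,\psi'(Y_i+\theta\Delta_i)\Big|\,d\theta.$$
Fix $\theta$ and the data, and order the indices by decreasing $Y_i+\theta\Delta_i$. The factors $\psi'$ are then nonincreasing and lie in $[0,C]$. Summation by parts bounds the supremum by $C\max_k|\sum_{i\le k}\epsilon_i\Delta_i|$. By Doob's inequality, its mean over the signs is at most $2C(\sum_i\Delta_i^2)^{1/2}$. Jensen's inequality gives the first claim. For the second, take $Y=0$ and use (5) in both directions. ∎

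**Lemma 6.** *For $x\in X$ and $\psi\in\Psi$, the point $y=T_\psi(x;\mathcal B)$ satisfies*
$$\mathbb E\big[\Phi_\psi(y)+\tfrac12d(y,x)\big]-M_\psi(x)\le16\eta,\qquad \mathbb E\,d(y,y_\psi(x))\le64\eta.$$

*Proof.* Let $q=\Phi_\psi+\frac12d(\cdot,x)$, $y^*=y_\psi(x)$ and $\gamma_t=4/(\bar\rho(t+1))\le1/\bar\rho$. Nonexpansiveness of the projection gives, in the mean-square norm,
$$\|y_{t+1}-x\|_{\mathcal L_2}\le(1-\gamma_t\bar\rho)\|y_t-x\|_{\mathcal L_2}+\gamma_tG.$$
Thus $\|y_t-x\|_{\mathcal L_2}\le G/\bar\rho$, and the bracket in (6) has second moment at most $4G^2$. By convexity of $\psi$ and Assumption 2(i), its conditional mean $\bar g_t$ satisfies
$$q(y^*)\ge q(y_t)+\langle\bar g_t,y^*-y_t\rangle+\tfrac14d(y_t,y^*).$$
Write $d_t=\mathbb E\,d(y_t,y^*)$. Expanding $\|y_{t+1}-y^*\|^2$ now gives
$$t\,\mathbb E[q(y_t)-q(y^*)]\le\tfrac18\big[(t-1)t\,d_t-t(t+1)d_{t+1}\big]+8G^2/\bar\rho.$$
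From $q(y^*)\le q(x)$ and the Lipschitz property, $d_3\le4G^2/\bar\rho$. The right sides therefore sum to at most $(8N+3)G^2/\bar\rho$, while the weights sum to $N(N+5)/2$. Convexity of $q$ gives the first bound, and (4) gives the second. ∎

The next lemma shows that one branch of the tree approximates the proximal step of $F$, and that rule (7) finds such a branch. We omit the argument $x$ of $y_\psi$ and $M_\psi$.

**Lemma 7.** *Let $x\in X$.*

*(i) Some $\psi\in\Psi_N$ satisfies $d(y_\psi,\hat x)\le8\eta$.*

*(ii) If $|\hat M_\psi-M_\psi|\le\zeta+2^{-12}d(y_\psi,x)$ for all $\psi\in\Psi_N$, then*
$$d(y_{\hat\psi},\hat x)\le\tfrac18d(x,\hat x)+128\zeta+240\eta.$$

*Proof.* For $Y$ with $\mathbb EY^2\le B^2$, let $v_Y$ and $y_Y$ be the minimum value and the minimizer on $X$ of
$$y\mapsto\sup_{\psi\in\Psi}\big\{a_Y(\psi)+\Phi_\psi(y)+\tfrac12d(y,x)\big\}.$$
By (5), this function is at least $F+\frac12d(\cdot,x)$. For $Y^*=\ell(\hat x,D)$, the two functions agree at $\hat x$.

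The expression in braces is continuous and convex in $y$ on a compact convex set, and affine in $\psi$ on a convex set. The minimax theorem of Fan (1953) therefore gives $v_Y=\sup_{\psi\in\Psi}\{a_Y(\psi)+M_\psi\}$. Define
$$A(Y)=v_Y-\bar\varphi(x),\qquad S(Y,\psi)=v_Y-a_Y(\psi)-M_\psi.$$
Applying (4) at the point $y_Y$, and using Lemma 3 for the last relation, we obtain
$$A(Y)\ge\tfrac14d(y_Y,\hat x),\quad S(Y,\psi)\ge\tfrac14d(y_\psi,y_Y),\quad A(Y^*)=0,\quad\min_{\psi\in\Psi_N}S(Y,\psi)\le2\eta.\tag{8}$$
Taking $Y=Y^*$ proves (i).

For (ii), put $\zeta'=\zeta+3\cdot2^{-12}d(x,\hat x)$. By (8), $d(y_\psi,x)\le12A+12S+3d(x,\hat x)$. Since $a_Y(\psi)+M_\psi-\bar\varphi(x)=A-S$, it follows that for all $Y$ and all $\psi\in\Psi_N$,
$$\tfrac12A-\tfrac32S-\zeta'\ \le\ a_Y(\psi)+\hat M_\psi-\bar\varphi(x)\ \le\ \tfrac32A-\tfrac12S+\zeta'.\tag{9}$$
Let $\pi$ be the middle term at $(\hat Y,\hat\psi)$. The upper bound at $Y^*$ and the choice of $\mathcal Y_N$ give $\pi\le\zeta'+\eta$. The lower bound at $\hat Y$, with $\psi$ minimizing $S(\hat Y,\cdot)$, gives $\pi\ge\frac12A(\hat Y)-3\eta-\zeta'$. Hence $A(\hat Y)\le4\zeta'+8\eta$.

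Comparing the same lower bound on $\pi$ with the upper bound in (9) at $(\hat Y,\hat\psi)$ yields
$$S(\hat Y,\hat\psi)\le2A(\hat Y)+4\zeta'+6\eta\le12\zeta'+22\eta.$$
Finally, (8) gives $d(y_{\hat\psi},\hat x)\le8(A+S)\le128\zeta'+240\eta$, and $384\cdot2^{-12}<1/8$. ∎

We turn to the search phase. Define the deterministic function
$$V_p(x)=\mathbb E\Big[\min_{y\in\mathcal R_p(x)}F(y)\Big].$$

**Lemma 8.** *The search phase satisfies $\mathbb E[\bar\varphi(z_P)-V_P(z_P)]\le230P\eta$.*

*Proof.* Let $\Gamma_p=\mathbb E[\bar\varphi(z_p)-V_p(z_p)]$, and condition on $z=z_{2p}$. The estimates in step 2 use data independent of the tree. By Lemmas 4 and 5, their largest error has mean at most $36CB/\sqrt{m_p}$. Hence
$$\mathbb E\bar\varphi(z')\le\mathbb EF(z')\le V_p(z)+72\eta\,p^{3/4}P^{1/4}.$$
Now extend the tree by $p$ further independent batches. All descendants of $z'$ belong to $\mathcal R_{2p}(z)$, and therefore $V_{2p}(z)\le\mathbb EV_p(z')$.

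Combining these two inequalities with step 3, we get
$$2\Gamma_p=\mathbb E\big[\bar\varphi(z)-V_p(z)+\bar\varphi(z')-V_p(z')\big]\le\Gamma_{2p}+72\eta\,p^{3/4}P^{1/4}.$$
Divide by $2p$ and sum over $p$. Since $\Gamma_N\le2CB\le2N\eta$,
$$\frac{\Gamma_P}P\le2\eta+36\eta\sum_{i\ge0}2^{-i/4}\le230\eta.\qquad∎$$

**Lemma 9.** *Let $e_k=\max_{\psi\in\Psi_N}|U^k(\psi)-\Phi_\psi(x^k)|$ and $\Sigma=\sum_{k=0}^{P-2}\mathbb E\,d(x^{k+1},x^k)$. Then*
$$\sum_{k=0}^{P-1}\mathbb Ee_k\le4P\eta+24\sqrt{P\eta\Sigma}.$$

*Proof.* Lemma 5 gives $\mathbb Ee_0\le4\eta$. For $k\ge1$, let $b(k)$ be the largest power of two dividing $k$. Let $\xi_k$ be the largest error, over $\psi$, of the increment used to form $U^k$. Then $e_k\le e_{k-b(k)}+\xi_k$. When this recursion is unrolled, $\xi_k$ enters the bound for $e_{k'}$ exactly when $k\le k'<k+b(k)$. Thus
$$\sum_ke_k\le Pe_0+\sum_{k\ge1}b(k)\xi_k.$$
The increment uses a new batch. Lemma 5 and the inequality $G^2\le\bar\rho N\eta$ give, for $b=b(k)$,
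$$b\,\mathbb E\xi_k\le\frac{4Gb}{\sqrt{n_b}}\,\mathbb E\|x^k-x^{k-b}\|\le4\Big(\frac bP\Big)^{1/4}\sum_{i=k-b}^{k-1}\mathbb E\sqrt{\eta\,d(x^{i+1},x^i)}.$$
For a fixed $b$, these ranges of $i$ are disjoint. By the Cauchy–Schwarz inequality, all $k$ with $b(k)=b$ together contribute at most $4(b/P)^{1/4}\sqrt{P\eta\Sigma}$. Sum over $b\le P/2$ and use $\sum_{i\ge1}2^{-i/4}<6$. ∎

**Theorem 10.** *Suppose Assumptions 1 and 2 hold, $\rho$ is any risk measure of the form (2), and $\bar\rho\ge2C\delta$. Algorithm 1 draws at most $cN^2$ samples, and its output satisfies*
$$\mathbb E\big[\|\nabla\varphi_{1/\bar\rho}(x^R)\|^2\big]\le c\,\frac{\bar\rho\,CB+C^2L^2}{N}.$$

*Proof.* Put
$$\mathcal D=\sum_{k=0}^{P-1}\mathbb E\,d(x^k,\hat x^k),\qquad\mathcal E=\sum_{k=0}^{P-2}\mathbb E\,d(x^{k+1},\hat x^k).$$
Both are finite because $X$ is compact, and $\Sigma\le2(\mathcal D+\mathcal E)$.

We first bound $\mathcal E$. Condition on the history before step 4 of iteration $k$, and write $x=x^k$. By Lemma 6, one copy in step 4 estimates $M_\psi-\Phi_\psi(x)$ with mean absolute error at most
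$$16\eta+\frac{G}{\sqrt N}\,\mathbb E\|y-x\|\le24\eta+\sqrt{\eta\,d(y_\psi,x)}.$$
By Lemma 4 and Young's inequality, the hypothesis of Lemma 7(ii) holds with
$$\zeta=e_k+\eta(24\Xi+2^{10}\Xi^2).$$
The batch $\mathcal B_{k+1}$ is independent of $\hat\psi$, so Lemmas 6 and 7 give
$$\mathbb E\,d(x^{k+1},\hat x^k)\le128\eta+2\,\mathbb E\,d(y_{\hat\psi},\hat x^k)\le\tfrac14\mathbb E\,d(x^k,\hat x^k)+256\,\mathbb Ee_k+c\eta.$$
Sum over $k$, then apply Lemma 9 and Young's inequality. The result is $\mathcal E\le\frac14\mathcal D+\frac16(\mathcal D+\mathcal E)+cP\eta$, which rearranges to
$$\mathcal E\le\tfrac12\mathcal D+cP\eta.\tag{10}$$

Next we use the definition of the envelope:
$$F(\hat x^k)=\bar\varphi(x^k)-\tfrac12d(x^k,\hat x^k),\qquad\bar\varphi(x^{k+1})\le F(\hat x^k)+\tfrac12d(x^{k+1},\hat x^k).$$
These relations telescope to
$$\tfrac12(\mathcal D-\mathcal E)\le\mathbb E\bar\varphi(x^0)-\mathbb EF(\hat x^{P-1}).\tag{11}$$

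For the analysis only, take one more step $x^P=T_\psi(x^{P-1};\mathcal B_P)$, with $\psi$ given by Lemma 7(i) and a new batch $\mathcal B_P$. Lemma 6 and the Lipschitz property give
$$\mathbb EF(x^P)-\mathbb EF(\hat x^{P-1})\le G(8+\sqrt8)\sqrt{\eta/\bar\rho}\le11P\eta.$$
The batches $\mathcal B_1,\dots,\mathcal B_P$ are independent of one another and of $x^0$. Whichever functions were selected, $x^P$ belongs to the family $\mathcal R_P(x^0)$ built from these batches. Therefore $\mathbb EV_P(x^0)\le\mathbb EF(x^P)$.

By Lemma 8, the right side of (11) is now at most $241P\eta$. With (10), this gives $\mathcal D\le cP\eta$. Hence
$$\mathbb E\|\nabla\bar\varphi(x^R)\|^2=\bar\rho\,\mathcal D/P\le c\bar\rho\eta.$$

It remains to count samples. By Lemma 3, the median in step 2 needs at most $cpP$ copies. The search phase thus draws at most
$$\sum_p(pN+cpPm_p)\le N^2+cN^2\sum_p(P/p)^{1/2}\le cN^2$$
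samples. The median in step 4 needs at most $cP$ copies, so steps 4 and 5 draw at most $cP^2N=cN^2$ samples in total. The estimates $U^k$ draw
$$N^2+\sum_b\frac P{2b}\,n_b\le N^2+N^2\sum_b(b/P)^{1/2}\le cN^2$$
samples. ∎

**Remark 11.** Choosing $N$ proportional to $(\bar\rho CB+C^2L^2)/\varepsilon$ gives an $\varepsilon$-stationary point with sample complexity
$$\mathcal O\big((\bar\rho CB+C^2L^2)^2\,\varepsilon^{-2}\big).$$
The ambiguity set enters only through $C$. The largest tree has $\exp(\mathcal O(N^{3/2}))$ leaves, so we make no claim of computational efficiency for Algorithm 1.

## 4. Convergence rate for the mean–semideviation in polynomial time

For the risk measure (3), we have $F(x)=f(x,h(x))$, where
$$h(x)=\mathbb E[\ell(x,D)],\qquad f(x,u)=u+\varkappa\,\mathbb E(\ell(x,D)-u)_+.$$
Let $h_{\mathcal B}$ and $f_{\mathcal B}$ denote the empirical versions on a batch $\mathcal B$. Both $f$ and $f_{\mathcal B}$ are nondecreasing and 1-Lipschitz in $u$. Now only the scalar $h(x)$ has to be guessed, and this lets us prune the tree. In this section,
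$$N=4^J,\qquad\eta=\frac{\sigma+L^2/\bar\rho}N,\qquad\bar\rho\ge2(1+\varkappa)\delta.$$

We first define a step from $x$ that uses a guess $u$ of $h(x)$. For $w=(y,v)\in X\times\mathbb R$ and $\lambda\in[0,1]$, let
$$\mathcal L(w,\lambda)=f(y,u+Lv)+\lambda\big(h(y)-h(x)-Lv\big).$$
Start at $w_0=(x,0)$ and $\lambda_0=0$. For $t=0,\dots,N-1$, draw $D_t$ and compute
$$\begin{aligned}
\chi_t&=\lambda_t+\varkappa\mathbf 1_{\{\ell(y_t,D_t)\ge u+Lv_t\}},\\
G_t&=\big(\chi_tg(y_t,D_t),\ L(1-\chi_t)\big),\qquad \gamma_t=\ell(y_t,D_t)-\ell(x,D_t)-Lv_t,\\
w_{t+1}&=\Pi_{X\times\mathbb R}\Big(w_t-\frac{G_t+\bar\rho(w_t-w_0)}{\bar\rho N}\Big),\qquad \lambda_{t+1}=\Pi_{[0,1]}\Big(\lambda_t+\frac{\bar\rho\gamma_t}{8L^2}\Big).
\end{aligned}$$
Let $\mathsf S(x,u)$ be the average of $y_0,\dots,y_{N-1}$.

**Lemma 12.** *The point $y=\mathsf S(x,u)$ satisfies*
$$\mathbb E\big[F(y)+\tfrac14d(y,x)\big]+\tfrac1{32}d(x,\hat x)\le F(x)+18\eta+2|u-h(x)|.$$

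*Proof.* Put $e=u-h(x)$ and $\Theta=\frac1N\sum_t\mathbb E\,d(w_t,w_0)$. We compare the iterates with
$$y^*=x+\tfrac18(\hat x-x),\qquad w^*=\big(y^*,\,(h(y^*)-h(x))/L\big).$$
For every $\lambda$, we have $\mathcal L(w^*,\lambda)=f(y^*,h(y^*)+e)\le F(y^*)+|e|$. Also $d(w^*,w_0)\le2d(y^*,x)$.

The function $\mathcal L(\cdot,\lambda)$ is $(1+\varkappa)\delta$-weakly convex. The conditional mean of $G_t+\bar\rho(w_t-w_0)$ is a subgradient of the convex function $\mathcal L(\cdot,\lambda_t)+\frac12d(\cdot,w_0)$. Since $\mathbb E\|G_t\|^2\le5L^2$, the first argument in the proof of Lemma 6 bounds the second moment of this direction by $20L^2$. Expanding $\|w_{t+1}-w^*\|^2$ and summing gives
$$\frac1N\sum_t\mathbb E\mathcal L(w_t,\lambda_t)+\frac\Theta2\le F(y^*)+|e|+2d(y^*,x)+10\eta.\tag{12}$$

For the multiplier, expanding $(\lambda_{t+1}-\lambda)^2$ gives, for all $\lambda\in[0,1]$,
$$\frac1N\sum_t(\lambda-\lambda_t)\gamma_t\le4\eta+\frac{\bar\rho}{16L^2N}\sum_t\gamma_t^2.$$
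We have $\mathbb E\gamma_t^2\le2L^2\mathbb E\|w_t-w_0\|^2$. The conditional mean $\bar\gamma_t$ of $\gamma_t$ is the slope of $\mathcal L(w_t,\cdot)$. The terms $\lambda_t(\gamma_t-\bar\gamma_t)$ have mean zero, and orthogonality of martingale differences gives $\mathbb E|\frac1N\sum_t(\gamma_t-\bar\gamma_t)|\le\sqrt{2\eta\Theta}$. Therefore
$$\mathbb E\max_\lambda\frac1N\sum_t\big[\mathcal L(w_t,\lambda)-\mathcal L(w_t,\lambda_t)\big]\le4\eta+\frac\Theta8+\sqrt{2\eta\Theta}\le8\eta+\frac\Theta4.\tag{13}$$

Add (12) and (13), and apply Jensen's inequality to the convex function $\mathcal L(\cdot,\lambda)+\frac14d(\cdot,w_0)$. At the average $(y,v)$ of the points $w_t$,
$$\max_\lambda\mathcal L((y,v),\lambda)=f(y,u+Lv)+\big(h(y)-h(x)-Lv\big)_+\ge f(y,h(y)+e)\ge F(y)-|e|.$$
We conclude that
$$\mathbb E\big[F(y)+\tfrac14d(y,x)\big]\le F(y^*)+2d(y^*,x)+18\eta+2|e|.$$
By (4), $F(\hat x)+\frac34d(x,\hat x)\le F(x)$. Convexity of $F+\frac14d(\cdot,x)$ then gives $F(y^*)\le F(x)-\frac1{16}d(x,\hat x)$. Since $2d(y^*,x)=\frac1{32}d(x,\hat x)$, the claim follows. ∎

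The method carries a point $x$ and a compact interval $I$ that is meant to contain $h(x)$. It uses two recursive procedures. The procedure $\mathsf A_j$ advances by $4^j$ steps, and $\mathsf Z_j$ produces the point to be returned. Set
$$\omega_j=2^{-12}(3/5)^j,\qquad\tau_j=2^{-12}(4/5)^j,\qquad r_j=8\cdot2^j\eta,\qquad\mu_0=\tfrac14,\qquad\mu_{j+1}=\mu_j-125\tau_j.$$
All $\mu_j$ are positive, because $625\cdot2^{-12}<1/4$.

For $j\le J$, let $\hat h_j(x)$ be the $16^{-j}$-median of $h_{\mathcal B}(x)$ with $|\mathcal B|=4^{-j}N^2$. One copy has mean absolute error at most $2^j\eta$, so Lemma 4 gives
$$\mathbb E\big(|\hat h_j(x)-h(x)|-r_j\big)_+\le3\cdot2^{-j}\eta.\tag{14}$$

---

**Algorithm 2** (pruned branching method)

*A round of level $j$* maps a state $(x,I)$, where $I$ has midpoint $u$, to a state $(x^+,I^+)$:

1. Cut $I$ into three equal parts, and enlarge each by $r_j$ on both sides. Call the results $I^1,I^2,I^3$.
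2. Compute $y^i=\mathsf A_j(x,I^i)$ for $i=1,2,3$, using the same new samples in the three runs.
3. Let $(\hat H^i,\hat V^i)_{i\le3}$ be the $16^{-j}$-median of the six numbers
$$\tilde H^i=h_{\mathcal B}(y^i)-h_{\mathcal B}(x),\qquad\tilde V^i=f_{\mathcal B}(y^i,u+\tilde H^i)-f_{\mathcal B}(x,u),$$
computed on new batches of size $\lceil N/\omega_j^2\rceil$.
4. Choose $i$ minimizing $\hat V^i+(\mu_j-\omega_j)4^{-j}d(y^i,x)$, and set $x^+=y^i$. Obtain $I^+$ by shifting $I$ by $\hat H^i$ and enlarging it by $16\omega_j\sqrt{\eta\,d(x^+,x)}$ on both sides.

*Procedure $\mathsf A$.* Set $\mathsf A_0(x,I)=\mathsf S(x,u)$, where $u$ is the midpoint of $I$. The procedure $\mathsf A_{j+1}(x,I)$ performs four rounds of level $j$ and returns the last point.

*Procedure $\mathsf Z$.* Set $\mathsf Z_0(x,I)=x$. The procedure $\mathsf Z_{j+1}(x,I)$ performs $R$ rounds of level $j$, with $R$ uniform on $\{0,1,2,3\}$, and reaches a state $(x',I')$. It finds a third of $I'$ containing $\Pi_{I'}(\hat h_j(x'))$, and enlarges it by $r_j$ on both sides to obtain $I''$. It returns $\mathsf Z_j(x',I'')$.

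**Output:** $z=\mathsf Z_J\big(x^0,[\hat h_J(x^0)-r_J,\ \hat h_J(x^0)+r_J]\big)$, for an initial point $x^0\in X$.

---

We measure the quality of an interval by
$$Q_j(x,I)=a_j|I|+b_j\operatorname{dist}(h(x),I),\qquad a_j=7(4/3)^j-6,\qquad b_j=\tfrac13(10\cdot4^j-4),$$
where $|I|$ is the length. These coefficients satisfy
$$a_0=1,\qquad b_0=2,\qquad a_{j+1}=4\big(\tfrac13a_j+\tfrac12\big),\qquad b_{j+1}=4(b_j+1).\tag{15}$$

**Lemma 13.** *There is a bounded sequence of absolute constants $c_j$ with the following property. For every $j\le J$ and every state $(x,I)$, the points $y=\mathsf A_j(x,I)$ and $z=\mathsf Z_j(x,I)$ satisfy*
$$\mathbb E\big[F(y)+\mu_j4^{-j}d(y,x)\big]+\frac{4^j}{32}\,\mathbb E\,d(z,\hat z)\le F(x)+c_j4^j\eta+Q_j(x,I).\tag{16}$$

*Proof.* For the midpoint $u$ of $I$, the error $e=u-h(x)$ obeys
$$|e|\le\tfrac12|I|+\operatorname{dist}(h(x),I).\tag{17}$$
Lemma 12 thus proves the case $j=0$, with $c_0=18$. Assume (16) for $j$, and consider one round of level $j$.

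Condition on the points $y^i$. The targets of step 3 are
$$H^i=h(y^i)-h(x),\qquad V^i=f(y^i,u+H^i)-f(x,u).$$
Replacing $\tilde H^i$ by $H^i$ inside $\tilde V^i$ changes it by at most $|\tilde H^i-H^i|$. After this replacement, it is an unbiased sample mean of terms with variance at most $L^2\|y^i-x\|^2$. Hence both $\tilde H^i$ and $\tilde V^i$ have mean absolute error at most $2\omega_j\sqrt{\eta\,d(y^i,x)}$. Lemma 4 yields
$$\max\big\{|\hat H^i-H^i|,\ |\hat V^i-V^i|\big\}\le2\omega_j\Xi\sqrt{\eta\,d(y^i,x)}\le\omega_j\big(\Xi^24^j\eta+4^{-j}d(y^i,x)\big).\tag{18}$$
Each number $V^i+f(x,u)-F(y^i)$ lies between $0$ and $e$. The choice in step 4 therefore gives, for every $i$,
$$F(x^+)+(\mu_j-2\omega_j)4^{-j}d(x^+,x)\le F(y^i)+\mu_j4^{-j}d(y^i,x)+|e|+2\omega_j\Xi^24^j\eta.\tag{19}$$

For the analysis, draw $\hat h_j(x)$ independently of the round. Let $i^*$ index the third of $I$ that $\mathsf Z_{j+1}$ would choose from this estimate. Since $\Pi_I$ is nonexpansive,
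$$\operatorname{dist}(h(x),I^{i^*})\le\operatorname{dist}(h(x),I)+\big(|\hat h_j(x)-h(x)|-r_j\big)_+.$$
Also $|I^{i^*}|=\frac13|I|+2r_j$. Together with (14), (15) and (17), this gives
$$\mathbb EQ_j(x,I^{i^*})+|e|\le\tfrac14Q_{j+1}(x,I)+c\tau_j4^j\eta.$$
Put $z'=\mathsf Z_j(x,I^{i^*})$ and $\bar d=4^{-j}\mathbb E\,d(x^+,x)$. Use (19) with $i=i^*$, and apply (16) conditionally on $i^*$. We obtain
$$\mathbb EF(x^+)+(\mu_j-2\tau_j)\bar d+\frac{4^j}{32}\,\mathbb E\,d(z',\hat z')\le F(x)+(c_j+c\tau_j)4^j\eta+\tfrac14Q_{j+1}(x,I).\tag{20}$$

Next we bound the growth of $Q_{j+1}$ during the round. Step 4 and (18) give
$$|I^+|\le|I|+16\omega_j\big(4^j\eta+4^{-j}d(x^+,x)\big),$$
$$\operatorname{dist}(h(x^+),I^+)\le\operatorname{dist}(h(x),I)+2\omega_j(\Xi-8)_+\sqrt{\eta\,d(x^+,x)}.$$
Since $\mathbb E(\Xi-8)_+^2\le8\cdot16^{-j}$, Young's inequality bounds the mean of the last term by $4^{-j}\omega_j(8\cdot4^j\eta+\bar d)$. We also have $a_{j+1}/4\le\frac73(4/3)^j$ and $b_{j+1}/4\le\frac{10}34^j$. Consequently,
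$$\tfrac14\mathbb EQ_{j+1}(x^+,I^+)\le\tfrac14Q_{j+1}(x,I)+\tau_j\big(64\cdot4^j\eta+41\bar d\big).\tag{21}$$

Now sum (20) over the four rounds of $\mathsf A_{j+1}$, whose points we denote by $x=x_0,\dots,x_4$. Each increment in (21) affects at most three later rounds. The coefficient of each term $\bar d$ thus remains at least $\mu_j-125\tau_j=\mu_{j+1}$. Moreover,
$$\sum_{r=0}^3d(x_{r+1},x_r)\ge\tfrac14d(x_4,x_0),$$
and the law of $\mathsf Z_{j+1}(x,I)$ is the uniform mixture of the laws of the four points $z'$. This proves (16) for $j+1$, with $c_{j+1}=c_j+c\tau_j$. The sequence $c_j$ is bounded because $\sum_j\tau_j<\infty$. ∎

**Theorem 14.** *Suppose Assumptions 1 and 2 hold, $\rho$ is the mean–semideviation (3), and $\bar\rho\ge2(1+\varkappa)\delta$. Algorithm 2 draws at most $cN^2$ samples. It makes at most $cN^{1+\log_412}\le cN^{2.8}$ evaluations of $\ell$, $g$ and $\Pi_X$. Its output satisfies*
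$$\mathbb E\big[\|\nabla\varphi_{1/\bar\rho}(z)\|^2\big]\le c\,\frac{\bar\rho\,\big(F(x^0)-\min_XF\big)+\bar\rho\sigma+L^2}N.$$

*Proof.* By (14), the initial interval satisfies $\mathbb EQ_J\le2a_Jr_J+3b_J2^{-J}\eta\le cN\eta$. Lemma 13 with $j=J$ gives
$$\frac N{32}\,\mathbb E\,d(z,\hat z)\le F(x^0)-\min_XF+cN\eta,$$
which is the stated bound.

Let $S_j$ and $E_j$ be the numbers of samples and evaluations used by $\mathsf A_j$. Then $S_0=N$ and $E_0\le cN$. Step 3 costs at most $c(j+1)(25/9)^jN$ of each. The three runs in step 2 share their samples, so
$$S_{j+1}\le4S_j+c(j+1)(25/9)^jN,\qquad E_{j+1}\le12E_j+c(j+1)(25/9)^jN.$$
Since $25/9<4$, we get $S_j\le c4^jN$ and $E_j\le c12^jN$.

At each level $j<J$, the procedure $\mathsf Z_J$ performs at most three rounds. These cost at most $c4^JN$ samples and $c12^JN$ evaluations in total. The estimates $\hat h_j$, one for each $j\le J$, add at most $c\sum_j(j+1)4^{-j}N^2\le cN^2$ to both counts. ∎

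**Remark 15.** With $\Delta=F(x^0)-\min_XF$, the sample complexity of Algorithm 2 is
$$\mathcal O\big((\bar\rho\Delta+\bar\rho\sigma+L^2)^2\,\varepsilon^{-2}\big).$$
This bound does not involve $B$ or the diameter of $X$. We have not optimized the absolute constants, which are large.

## 5. A lower bound on the sample complexity

Our methods reuse data, so lower bounds for first-order oracles do not establish their optimality. The following application of Le Cam's two-point method places no restriction on computation.

**Theorem 16.** *Fix $\varkappa\in(0,1]$ and $\bar\rho>0$. Let $\rho$ be the mean–semideviation, $X=[-1,1]$, and $\ell(x,(a,b))=ax+b$. For all sufficiently large $m$ and every possibly randomized estimator $z\in X$ based on $m$ samples, there is a data law satisfying Assumption 2 with $\tilde\delta=0$, $L=1$ and $\sigma=B=2$, under which*
$$\mathbb E\big[|\nabla\varphi_{1/\bar\rho}(z)|^2\big]\ge\frac{\varkappa\bar\rho}{128\sqrt m}.$$

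*Proof.* Put $t_0=1/(8\sqrt m)$ and $\gamma=4\sqrt{\bar\rho t_0/\varkappa}$. Take $m$ so large that $\gamma+2t_0\le1$ and $2t_0<\gamma$. For $t=\pm t_0$, let $\mathbb P_t$ give the points $(\gamma,0)$, $(-\gamma,1)$ and $(-\gamma,-1)$ the probabilities $\frac12$, $\frac14+t$ and $\frac14-t$. The stated moment bounds hold, $h\equiv2t$, and
$$F(x)=2t+\frac\varkappa2(\gamma x-2t)_++\varkappa\Big(\frac14+t\Big)(1-\gamma x-2t).$$
This convex function is minimized at $x_t=2t/\gamma$, and both of its slopes have absolute value at least $\varkappa\gamma/8$.

For any $x\in X$, either $\hat x=x_t$ or $\bar\rho|x-\hat x|\ge\varkappa\gamma/8$. Otherwise, moving $\hat x$ toward $x_t$ would lower the proximal objective. Hence, whenever $xt\le0$,
$$|\nabla\bar\varphi(x)|^2\ge\min\{\varkappa\gamma/8,\ 2\bar\rho t_0/\gamma\}^2=\varkappa\bar\rho t_0/4.$$

The Kullback–Leibler divergence between the two laws is
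$$2t_0\log\frac{1+4t_0}{1-4t_0}\le32t_0^2=\frac1{2m}.$$
By Pinsker's inequality, their $m$-fold products are at total variation distance at most $1/2$. Under one of the two laws, the event $zt\le0$ therefore has probability at least $1/4$. The expected squared gradient under that law is at least $\varkappa\bar\rho t_0/16$. ∎

## 6. Conclusion

For weakly convex losses, $\mathcal O(\varepsilon^{-2})$ data points suffice to find an $\varepsilon$-stationary point under any law-invariant ambiguity set with bounded likelihood ratios. For the mean–semideviation with $\varkappa>0$, the sample complexity is $\Theta(\varepsilon^{-2})$, and it is attained with $\mathcal O(\varepsilon^{-2.8})$ evaluations. The order in the general theorem therefore cannot be improved for the class as a whole. Our results do not decide whether the general bound can be attained in polynomial time, and they do not cover unbounded likelihood ratios.
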